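# The 2+p spin glass model: Parisi's overlap statistics on the sphere and for non-Gaussian couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider mean-field spin glasses in zero field, with a nonzero pair interaction and finitely many higher interactions. We prove that, at every positive temperature, the absolute overlaps of any number of replicas converge jointly to the ultrametric cascade defined by Parisi's order parameter. No perturbation is added to the Hamiltonian. For spherical spins the couplings may be Gaussian or bounded, which covers all phases of the spherical 2+p model. For Ising spins, independent centred couplings with the usual variances need only satisfy a Lindeberg condition, which covers the ±J Sherrington-Kirkpatrick model and random graphs of diverging degree. The limit is unchanged by any nonrandom a priori measure with density at most $e^{o(N)}$. For i.i.d. Gaussian or bounded couplings and the uniform a priori measure, the same limit is obtained from a single growing sample.

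---

The replica solution of a spin glass makes two claims. The first is a variational formula for the free energy. The second is that the optimal order parameter gives the distribution of the overlaps between equilibrium configurations, and that these overlaps form an ultrametric tree [1]. The spherical 2+p model is a natural place to examine both. Nieuwenhuizen [2] observed that it has Full Replica Symmetry Breaking (FRSB). Crisanti and Leuzzi [3] computed its phase diagram, which also contains a one-step phase (1RSB) and a mixed phase (1-FRSB). These phases are distinguished by the shape of the order parameter, so their physical meaning rests on the second claim.

The first claim is a theorem [4–8]. However, derivatives of the free energy give only the moments of order 2 and $p$ of the overlap, and the corresponding Ghirlanda-Guerra identities [9]. Panchenko's proof of ultrametricity [10] needs all the identities. It therefore applies to generic mixtures, which have infinitely many interactions, or to perturbed Hamiltonians [11]. Pure and nearly pure spherical models at low temperature were analyzed through their critical points [12]. Recently Aronow and Lopatto [13] proved the second claim without perturbation for Gaussian even mixtures on the hypercube, in any external field. For non-Gaussian couplings, universality is known for the free energy [14–16] and, in generic mixtures, for ultrametricity [17].

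In this Letter we prove the second claim in two settings which, to our knowledge, were open. One is the spherical 2+p model throughout its phase diagram. The other is that of finite mixtures with a pair term and non-Gaussian couplings. The proof does not use [13]. We split the pair couplings into several matrices and evaluate products of these matrices between two configurations. Each such quantity turns out to be an explicit function of the overlap, and any deviation from it costs an extensive free energy. This property survives a change of the law of the couplings, and it supplies all the missing identities.

***The Model.*** Let $\Sigma_N$ be the sphere $\sum_i\sigma_i^2=N$ or the cube $\{-1,1\}^N$, with uniform probability measure $d\sigma$. We write $(u,v)=u\cdot v/N$ and $\|u\|^2=(u,u)$. The Euclidean norm is $|u|$, and $\|A\|$ is the operator norm of a matrix. Absorbing the sign and the temperature into the couplings, we set

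$$H(\sigma)=\sum_{p=2}^{P}\sum_{|I|=p}J_I\prod_{i\in I}\sigma_i,\qquad \mathbb EJ_I=0,\qquad \mathbb EJ_I^2=\frac{\mu_p\,(p-1)!}{N^{p-1}}. \tag{1}$$

Here $I$ runs over subsets of $\{1,\dots,N\}$ and the $J_I$ are independent. We assume $\mu_2>0$ and $\mu_p\ge0$, and put $g(q)=\sum_p\mu_pq^p/p$. We work under one of two hypotheses.

- **(S)** $\Sigma_N$ is the sphere. The $J_I$ are all Gaussian, or all satisfy $|J_I|\le CN^{-(|I|-1)/2}$.
- **(I)** $\Sigma_N$ is the cube, and $\sum_I\mathbb E\min(J_I^2,|J_I|^3)=o(N)$.

The a priori measure is a nonrandom probability measure $\nu=\nu_N$ on $\Sigma_N$ with

$$\sup_\sigma\, d\nu/d\sigma\le e^{o(N)}. \tag{2}$$

The bracket $\langle\cdot\rangle$ averages over independent replicas $\sigma^1,\sigma^2,\dots$ from the measure proportional to $e^{H}d\nu$. Their overlaps are $R_{\ell\ell'}=(\sigma^\ell,\sigma^{\ell'})$.

For a probability measure $\rho$ on $[0,1]$, let $x(q)=\rho([0,q])$ and $\chi(q)=\int_q^1x(s)\,ds$. The *cascade array* of $\rho$ is a symmetric random array $(q_{\ell\ell'})$ with unit diagonal. It is exchangeable, meaning that its law is invariant under relabelling of the replicas. It is ultrametric, meaning that $q_{12}\ge\min(q_{13},q_{23})$. Finally, it obeys the Ghirlanda-Guerra identities

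$$\mathrm{Law}\big(q_{1,n+1}\mid(q_{\ell\ell'})_{\ell,\ell'\le n}\big)=\frac1n\Big(\rho+\sum_{\ell=2}^n\delta_{q_{1\ell}}\Big),\qquad n\ge1. \tag{3}$$

Such an array exists and is unique in law [11]. Let $\rho_*$ be the Parisi measure of $g$ for the given type of spin. On the sphere it is the minimizer of the Crisanti-Sommers functional, which is the functional studied in [3].

**Theorem 1.** *Assume $\mu_2>0$, (2), and either (S) or (I). Under $\mathbb E\langle\cdot\rangle$, the array $(|R_{\ell\ell'}|)$ converges in finite-dimensional distributions to the cascade array of $\rho_*$. In particular, the law of $|R_{12}|$ converges to $\rho_*$. The negative part of $R_{12}R_{13}R_{23}$ tends to zero in probability.*

Absolute values are needed in a statement of this generality, because $\nu$ may or may not break the spin-flip symmetry. Three examples show the scope of the theorem.

1. Take the spherical 2+4 model with $\mu_2>1$ and $0<6\mu_4\le\mu_2$. Then $(g'')^{-1/2}$ is concave, and $\rho_*$ is known explicitly [3,6]. Let $\bar q\in(0,1)$ solve $g''(\bar q)(1-\bar q)^2=1$. We obtain
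$$\mathbb E\langle 1\{|R_{12}|\le q\}\rangle\to\frac{3\mu_4\,q}{(\mu_2+3\mu_4q^2)^{3/2}}\qquad(0\le q<\bar q),$$
and the remaining mass concentrates at $\bar q$.

2. Hypothesis (I) holds for the Sherrington-Kirkpatrick model with any fixed centred coupling law of finite variance. It also holds for couplings $\pm\beta/\sqrt c$, with fair signs, on an Erdős-Rényi graph whose mean degree $c$ diverges arbitrarily slowly.

3. Take $N$ even and $\nu$ uniform on $\{\sum_i\sigma_i=0\}$. A common mean of the pair couplings then drops out of the Gibbs measure. So the theorem describes graph bisection on an Erdős-Rényi graph with $c\to\infty$ and $c\le N/2$, at inverse temperature $\beta/\sqrt{c(1-c/N)}$. The corresponding statement for the optimal cut is in [15].

The disorder average can be replaced by an average over the size of one sample, in the spirit of the empirical metastate [18].

**Theorem 2.** *Let $\mu_2>0$ and let $\nu$ be uniform on the sphere or the cube. Suppose that the couplings for all $N$ are obtained by rescaling one infinite i.i.d. array of Gaussian or bounded variables. If $f$ is a continuous function of finitely many $|R_{\ell\ell'}|$, then $M^{-1}\sum_{N\le M}\langle f\rangle_N$ converges in $L^2$ to the expectation of $f$ in the cascade array of $\rho_*$.*

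***Known facts.*** We use the following results.

**(a) Ultrametricity.** A positive semidefinite exchangeable array with unit diagonal which obeys (3) is ultrametric [10,11].

**(b) Ruelle weights** [11,19]. Call $\rho$ *discrete* if $x=\zeta_l$ on $[q_l,q_{l+1})$, where $0=q_0<\dots<q_m=1$ and $0<\zeta_0<\dots<\zeta_{m-1}<1$. The Ruelle weights $(w_\alpha)_{\alpha\in\mathbb N^m}$ with parameters $\zeta_l$ form a random probability measure. Let $\alpha\wedge\alpha'$ be the length of the common prefix of two leaves. For leaves sampled from $w$, the array $q_{\alpha^\ell\wedge\alpha^{\ell'}}$ is the cascade array of $\rho$.

Attach independent Gaussian vectors to the vertices of the tree. Let $X_\alpha$ be a fixed function, of at most linear growth, of the vectors on the path to $\alpha$. Sampling with weights proportional to $w_\alpha e^{X_\alpha}$ does not change the averaged law of the array. Moreover $\mathbb E\log\sum_\alpha w_\alpha e^{X_\alpha}=X_0$, where $X_m=X$ and $X_l=\zeta_l^{-1}\log\mathbb E_{l+1}e^{\zeta_lX_{l+1}}$. Here $\mathbb E_{l+1}$ averages over the vector at depth $l+1$.

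**(c) The Parisi formula** [4–8]. Let $H^\circ$ be the centred Gaussian field with covariance $Ng((\sigma,\sigma'))$. It is the Gaussian version of (1) plus independent terms with repeated indices. Put $Z^\circ=\int e^{H^\circ}d\sigma$. For discrete $\rho$ define

$$\mathcal P(\rho)=\lim_N\frac1N\mathbb E\log\sum_\alpha w_\alpha\int e^{Y_\alpha\cdot\sigma}d\sigma-\frac12\int_0^1x(q)\,q\,g''(q)\,dq,$$

where the coordinates of $Y$ are independent Gaussian fields with covariance $g'(q_{\alpha\wedge\alpha'})$. This functional is Lipschitz for the $L^1$ norm of $x$, so it extends to all $\rho$. Then $N^{-1}\mathbb E\log Z^\circ\to F=\min\mathcal P=\mathcal P(\rho_*)$. For the uniqueness of $\rho_*$ see [6,20].

We also need Guerra's bound in the following form. Let $b^2\le\mu_2$, and let $H^-$ be the Gaussian field associated with $g(q)-b^2q^2/2$. Let the coordinates of $z_\alpha$ be independent Gaussian fields with covariance $q_{\alpha\wedge\alpha'}$. Then

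$$\limsup_N\frac1N\mathbb E\log\sum_\alpha w_\alpha\int e^{H^-(\sigma)+bz_\alpha\cdot\sigma}d\sigma\le\mathcal P(\rho)+\frac{b^2}2\int_0^1x(q)\,q\,dq. \tag{4}$$

This is the interpolation of [4] applied to $H^-$, with the term $bz_\alpha\cdot\sigma$ left in place. At its end the two cavity fields add up to $Y$. Odd $p$ are handled, as in [7,8], by Talagrand's positivity principle, which holds uniformly in the underlying measure [21].

**(d) Concentration** [22]. Lipschitz functions have dimension-free sub-Gaussian tails under any measure with a log-concave density relative to the standard Gaussian. The same holds for convex Lipschitz functions of independent bounded variables. Standard net arguments bound $N^{-1/2}\sup_{\|\sigma\|\le2}|\nabla H^\circ|$ by a constant, in mean and with high probability. Under (S) the same is true for $H$. They also show that a symmetric matrix with independent, centred, uniformly sub-Gaussian entries has norm $O(\sqrt N)$ in every $L^s$, $s<\infty$.

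**(e) Lindeberg's replacement** [14]. Let $\Phi$ be a function of independent centred vectors $X_i$ of fixed dimension. Suppose its second and third derivatives in each $X_i$ are bounded by $B$. Replacing the $X_i$ by Gaussian vectors $X_i'$ with the same covariances changes $\mathbb E\Phi$ by at most
$$CB\sum_i\mathbb E\big[\min(|X_i|^2,|X_i|^3)+|X_i'|^3\big].$$

***The replica algebra.*** For $j\ge0$ define the odd functions

$$K^\rho_j(r)=(j+1)\int_0^r\chi(|s|)^j\,ds,\qquad K_j=K_j^{\rho_*}. \tag{5}$$

In replica language, $K_j^\rho(Q_{ac})$ is an entry of the power $Q^{j+1}$ of the Parisi matrix [23]. We need a probabilistic version of this fact for a system made of $d=1$ or $d=2$ copies.

An *index* is a pair $a=(\ell,i)$, consisting of a replica $\ell$ and a copy $i\le d$. The signed sum produced by Gaussian integration by parts is

$$\mathsf S^n_c\,X_c=\sum_{\ell\le n}\sum_{i\le d}X_{(\ell,i)}-n\sum_{i\le d}X_{(n+1,i)}.$$

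For $d=1$, let $\pi$ be the cascade array of $\rho$. For $d=2$, take $\rho$ discrete and fix $r=\epsilon q_{l_*}$ with $\epsilon=\pm1$. Following Talagrand [5], use the Ruelle weights with parameters $\zeta_l/2$ for $l<l_*$ and $\zeta_l$ for $l\ge l_*$. Sample leaves from them and set

$$\pi_{(\ell,i)(\ell',i)}=q_{\alpha^\ell\wedge\alpha^{\ell'}},\qquad \pi_{(\ell,1)(\ell',2)}=\epsilon\min(q_{\alpha^\ell\wedge\alpha^{\ell'}},|r|).$$

**Lemma 1.** *Let $a,a'$ be indices of the first $n$ replicas, and let $\mathcal F_n$ be generated by the array of these replicas. Then*

$$\mathbb E\big[\mathsf S^n_c\,K^\rho_j(\pi_{ac})\,\pi_{ca'}\mid\mathcal F_n\big]=K^\rho_{j+1}(\pi_{aa'}). \tag{6}$$

*Proof.* The signs factor out, so we may take $\epsilon=1$. Then $\pi$ is ultrametric on the set of indices.

We first show that, for almost every $s\in(0,1)$,
$$\mathbb E[\mathsf S^n_c1\{\pi_{ac}\ge s\}\mid\mathcal F_n]=x(s).$$
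For $d=1$ this is (3). For $d=2$ and $s>|r|$, only one copy contributes and the parameter is unchanged. For $s<|r|$, both copies contribute and the parameter is halved.

If $s\ge s'$, ultrametricity gives
$$1\{\pi_{ac}\ge s\}1\{\pi_{ca'}\ge s'\}=1\{\pi_{aa'}\ge s'\}1\{\pi_{ac}\ge s\},$$
and there is a symmetric formula for $s<s'$. Hence the left side of (6) equals

$$\iint (K^\rho_j)'(s)\,1\{\min(s,s')\le\pi_{aa'}\}\,x(\max(s,s'))\,ds\,ds'=\int_0^{\pi_{aa'}}\Big[(K^\rho_j)'(s)\chi(s)+\int_s^1(K^\rho_j)'x\Big]ds.$$

Since $\chi'=-x$ and $\chi(1)=0$, the last integrand is $(j+2)\chi(s)^{j+1}$. ∎

***The Gaussian model.*** Fix $k\ge1$ and put $b^2=\mu_2/(k+1)$. Write the pair part of $H^\circ$ as $\frac b2\sum_{j=0}^k\sigma\cdot A_j\sigma$, where the $A_j$ are independent GOE matrices with off-diagonal variance $1/N$. Define the chain

$$v_0(\sigma)=\sigma,\qquad v_j(\sigma)=A_jv_{j-1}(\sigma)\quad(1\le j\le k).$$

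The matrix $A_0$ does not enter the chain and is kept for an interpolation.

For $d\in\{1,2\}$ configurations we write $\sigma=\sigma^1$, $\sigma'=\sigma^d$ and $R=(\sigma,\sigma')$. Thus $\sigma'=\sigma$ when $d=1$. The bracket $\langle\cdot\rangle^\circ$ refers to $e^{H^\circ}d\sigma/Z^\circ$. From now on, constants $C$ may depend on the model, on $k$ and on the number of replicas. They do not depend on $N$, $\rho$, or the parameters $t$ and $L$ below.

**Proposition 1.** *Let $O_j=(v_j(\sigma),\sigma')-b^jK_j(R)$. For $j\le k$, $d\in\{1,2\}$ and $0<t\le1$,*

$$\limsup_N\frac1N\mathbb E\log\langle e^{tN|O_j|}\rangle^\circ\le Ct^2. \tag{7}$$

We switch on the tilt along Guerra's interpolation and let the negative remainder of the interpolation pay for it. Balancing a remainder against an added coupling goes back to Guerra and Toninelli [24].

*Proof.* Choose a discrete $\rho$ with $q_{l+1}-q_l\le t$ for all $l$, whose distribution function is within $t^2$ of that of $\rho_*$ in $L^1$. Then $\mathcal P(\rho)\le F+Ct^2$.

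For $d=2$, fix $r=\epsilon q_{l_*}$ and let $U=\{|R-r|\le t\}$. For $d=1$, let $r=1$ and $U=\Sigma_N$. Fix a sign and put $O=\pm[(v_j(\sigma),\sigma')-b^jK_j^\rho(r)]$. On $U$ we have $|O_j|\le|O|+Ct$.

Use the weights which define $\pi$. Let $z^1_\alpha$ be as in (4), built from independent increments along the tree. For $d=2$, let the increments of $z^2_\alpha$ be $\epsilon$ times those of $z^1_\alpha$ up to depth $l_*$, and independent copies afterwards. With $H^-=H^\circ-\frac b2\sigma\cdot A_0\sigma$, define

$$\varphi(\theta)=\frac1N\mathbb E\log\sum_\alpha w_\alpha\int_U\exp\Big\{\sum_{i\le d}\Big[H^-(\sigma^i)+\sqrt\theta\,\tfrac b2\,\sigma^i\!\cdot A_0\sigma^i+\sqrt{1-\theta}\,b\,z^i_\alpha\cdot\sigma^i\Big]+\theta tNO\Big\}.$$

*The starting point.* At $\theta=0$ we drop the constraint $U$. The logarithm of the integral becomes $X(z^1_\alpha)+X(z^2_\alpha)$, where $X(z)=\log\int e^{H^-+bz\cdot\sigma}d\sigma$. Apply the recursion in (b) with $H^-$ fixed. At levels $l\ge l_*$ it acts on the two terms separately, by independence. At levels $l<l_*$ the parameter is $\zeta_l/2$, and the Cauchy-Schwarz inequality bounds the result by the sum of the two recursions with parameter $\zeta_l$. Since $K^\rho_1(1)=2\int x(q)q\,dq$, (4) gives, for both values of $d$,

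$$\varphi(0)\le d\,\mathcal P(\rho)+\tfrac14db^2K_1^\rho(1)+o(1). \tag{8}$$

*The derivative.* Let $\langle\cdot\rangle_\theta$ be the interpolating Gibbs average. By (b), the array $\pi$ of its sampled leaves has the law used in Lemma 1. Set
$$\Delta=\sum_{i,i'\le d}\mathbb E\big\langle(R_{(1,i)(2,i')}-\pi_{(1,i)(2,i')})^2\big\rangle_\theta.$$
Integration by parts in $A_0$ and $z$ gives

$$\varphi'(\theta)=\frac{b^2}4\sum_{a=(1,i)}\mathbb E\big\langle\mathsf S^1_c\big[(R_{ac}-\pi_{ac})^2-\pi_{ac}^2\big]\big\rangle_\theta+t\,\mathbb E\langle O\rangle_\theta.$$

Within one replica, $|R_{ac}-\pi_{ac}|\le t$. Lemma 1 with $j=0$ therefore yields

$$\varphi'(\theta)\le-\tfrac14db^2K^\rho_1(1)+Ct^2-\tfrac14b^2\Delta+t\,\mathbb E\langle O\rangle_\theta. \tag{9}$$

*The mean of $O$.* Let $f$ be a product of overlaps of the first $n$ replicas, and let $a,a'$ be indices of these replicas. For $1\le h\le j$, the vector $v_{h-1}$ does not depend on $A_h$. For fixed vectors,
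$$\mathbb E\,(u,A_hv)(u',A_hv')=N^{-1}[(u,u')(v,v')+(u,v')(v,u')].$$
Integrating by parts in $A_h$, we find

$$\mathbb E\langle f\,(v_h(\sigma^a),\sigma^{a'})\rangle_\theta=b\,\mathbb E\langle f\,\mathsf S^n_c\,(v_{h-1}(\sigma^a),\sigma^c)R_{ca'}\rangle_\theta+\text{error}.$$

The error comes from differentiating the tilt, which is affine in $A_h$. It is at most $Ct\,\mathbb E(1+\max_i\|A_i\|)^{2k}\le Ct$.

After $j$ steps, $\mathbb E\langle(v_j(\sigma),\sigma')\rangle_\theta$ is within $Ct$ of

$$b^j\,\mathbb E\langle\mathsf S^1_{c_1}\cdots\mathsf S^j_{c_j}\,R_{ac_j}R_{c_jc_{j-1}}\cdots R_{c_1a'}\rangle_\theta,\qquad a=(1,1),\quad a'=(1,d).$$

This is a fixed polynomial in the overlaps, so replacing $R$ by $\pi$ costs at most $C(\sqrt\Delta+t)$. Apply Lemma 1 repeatedly, starting from the innermost sum. The result is $b^jK^\rho_j(r)$. Hence $|\mathbb E\langle O\rangle_\theta|\le C(\sqrt\Delta+t)$.

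*Conclusion.* We have $Ct\sqrt\Delta-b^2\Delta/4\le C't^2$. Thus (8) and (9) give $\varphi(1)\le dF+Ct^2+o(1)$.

There are finitely many choices of $r$ and of the sign, and the sets $U$ cover $\Sigma_N^d$. By the Gaussian Poincaré inequality, each of the corresponding log-partition functions at $\theta=1$ has variance $O(N)$. The mean of their maximum therefore exceeds the largest mean by $o(N)$. Subtracting $d\,\mathbb E\log Z^\circ$ proves (7). ∎

***Bounded chains.*** To change the law of the couplings we need vectors with bounded entries. For $L\ge1$, let $\tau$ be a smooth, odd, nondecreasing, 1-Lipschitz function. We take it equal to the identity on $[-L,L]$, constant on $[2L,\infty)$, and hence bounded by $2L$. It acts on vectors coordinatewise. Put

$$u_0(\sigma)=\tau\sigma,\qquad u_j(\sigma)=\tau(A_ju_{j-1}(\sigma)).$$

For $j<k$ and $d\in\{1,2\}$, let $\widetilde O$ denote either of the observables

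$$(u_j(\sigma),\sigma')-b^jK_j(R),\qquad (A_ku_j(\sigma),\tau\sigma')-b^{j+1}K_{j+1}(R). \tag{10}$$

**Lemma 2.** *For $0<t\le\frac12$ and $L\ge L(t)$, the bound (7) holds with $\widetilde O$ in place of $O_j$.*

*Proof.* Without truncation, the first observable is $O_j$. The second becomes $O_{j+1}$ after exchanging $A_k$ and $A_{j+1}$.

We may work on the convex event $\mathcal K=\{\max_j\|A_j\|\le3\}$, whose complement has exponentially small probability. On $\mathcal K$,
$$\|u_j-v_j\|\le3\|u_{j-1}-v_{j-1}\|+\|v_j-\tau v_j\|.$$
At most $9^kN/L^2$ coordinates of $v_j$ exceed $L$ in absolute value. Hence $\|v_j-\tau v_j\|\le2\max_e(v_j,e)$, where $e$ runs over a net of vectors with $\|e\|=1$ and supports of that size. The net can be chosen with $e^{\varepsilon_LN}$ elements, where $\varepsilon_L\to0$ as $L\to\infty$.

By Proposition 1 and the Cauchy-Schwarz and Jensen inequalities, it now suffices to prove

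$$\mathbb E\big[1_{\mathcal K}\langle e^{sN(v_j,e)}\rangle^\circ\big]\le e^{Cs^2N}\qquad(s>0,\ \|e\|=1). \tag{11}$$

Condition on $\mathcal K$ and sample $\sigma$ from the Gibbs measure. By symmetry, $\sigma$ is uniform. Given $\sigma$, the Gaussian coefficients have density proportional to $1_{\mathcal K}e^{H^\circ(\sigma)}/Z^\circ$ relative to their original law. This density is log-concave.

On $\mathcal K$, the function $N(v_j,e)$ is $C\sqrt N$-Lipschitz in the standardized coefficients. The conditional mean of $v_j$ is invariant under the symmetries of $\Sigma_N$ which fix $\sigma$. So it equals $\gamma\sigma$ for a constant $\gamma$ with $|\gamma|\le3^k$. By (d), the left side of (11) is at most $e^{Cs^2N}\int e^{s\gamma\,\sigma\cdot e}d\sigma\le e^{C's^2N}$. ∎

***General couplings.*** We return to the model (1). Give each pair $\{i,l\}$ an independent uniform colour $\kappa_{il}\in\{0,\dots,k\}$. Define symmetric matrices with zero diagonal by

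$$(A_j)_{il}=b^{-1}J_{il}\,1\{\kappa_{il}=j\}.$$

The pair part of $H$ is again $\frac b2\sum_j\sigma\cdot A_j\sigma$. The vectors $((A_0)_{il},\dots,(A_k)_{il})$, $i<l$, are independent and centred. Their covariance is $N^{-1}$ times the identity, as in the Gaussian model. Define $u_j$ and $\widetilde O$ by the same formulas, and let

$$D=\{\sigma:\|\sigma-\tau\sigma\|\le t^2\}.$$

On the cube, $D=\Sigma_N$.

**Lemma 3.** *For $0<t\le\frac12$ and $L\ge L(t)$,*

$$\limsup_N\frac1N\mathbb E\log\int_{D^d}e^{\sum_iH(\sigma^i)+tN|\widetilde O|}\,d\nu^{\otimes d}\le dF+Ct^2, \tag{12}$$

$$\liminf_N\frac1N\mathbb E\log\int_De^{H}d\nu\ge F-Ct^2. \tag{13}$$

*Proof.* By (d), replacing $H(\sigma)$ by $H(\tau\sigma)$ on $D$ changes these quantities by at most $Ct^2$. The same holds for $H^\circ$.

*Upper bound.* By (2), we may replace $\nu$ by $d\sigma$ in (12). The derivatives of $u_j$ in the couplings are not well controlled, so we treat the chain as a set of extra spins.

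Let $y_0=\tau\sigma$, and let $y_1,\dots,y_{k-1}$ range over $[-3L,3L]^N$ with uniform probability measure $dy$. Let $\widetilde O[y]$ be (10) with $y_j$ in place of $u_j$. For $\lambda>0$ define

$$\Pi=\sum_{j=1}^{k-1}\|y_j-\tau(A_jy_{j-1})\|^2,\qquad M_\pm=\frac1\lambda\log\int e^{\lambda N(\pm t\widetilde O[y]-\Pi)}dy,$$

$$\Xi=\log\sum_\pm\int_{D^d}e^{\sum_iH(\tau\sigma^i)+M_\pm}.$$

Restrict each $y_j$, $j\ge1$, to $u_j+[-t,t]^N$ and apply Jensen's inequality. Since $\widetilde O[y]$ is affine in $y$, this gives

$$M_\pm\ge\pm tN\widetilde O-Ct^2\Big(N+\sum_j\mathrm{Tr}A_j^2\Big)-\frac{kN}\lambda\log\frac{3L}t.$$

We have $\mathbb E\,\mathrm{Tr}A_j^2\le N$. So, for $\lambda$ large, the left side of (12) is at most $\limsup\mathbb E\Xi/N+Ct^2$.

Consider the derivatives of $H(\tau\sigma)$, $N\widetilde O[y]$ and $N\Pi$, up to third order, in the variables attached to one set $I$. They are bounded uniformly in $N$, $\sigma$ and $y$. The same then holds for $\Xi$. By (e), we may make all these variables Gaussian at a cost $o(N)$.

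Restoring the diagonals of the GOE matrices costs $O(\sqrt N)$. The higher interactions with repeated indices have bounded variance at $\tau\sigma$, so restoring them costs $O(1)$. We are now in the Gaussian model.

From $\|y_j-u_j\|\le\sqrt\Pi+\|A_j\|\,\|y_{j-1}-u_{j-1}\|$ we obtain

$$M_\pm\le N\sup_y\big(\pm t\widetilde O[y]-\Pi\big)\le tN|\widetilde O|+Ct^2N(1+\max_j\|A_j\|)^{2k}.$$

Lemma 2 now gives (12).

*Lower bound.* For large $L$, the set $D^c$ has exponentially small uniform measure. Hence $\nu(D)\to1$, and $\nu_D=\nu(\cdot\mid D)$ satisfies (2).

Put $W=\int e^{H^\circ}d\nu_D/Z^\circ$. By symmetry $\mathbb EW=1$, while $W\le e^{o(N)}$. Therefore $\mathbb P(W\ge\frac12)\ge e^{-o(N)}$. Gaussian concentration of $\log W$ then forces $\mathbb E\log W\ge-o(N)$. This proves (13) for $H^\circ$. Applying (e) to $\log\int e^{H(\tau\sigma)}d\nu_D$, as above, proves it for $H$. ∎

On the sphere we must still exclude localized configurations. The separation into large and small coordinates used below follows an idea of Sawhney and Sellke [16].

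**Lemma 4.** *Under (S), $\mathbb E\langle1\{\sigma\notin D\}\rangle\to0$ for $L\ge L(t)$.*

*Proof.* Inequality (13) holds for arbitrarily small $t$. Together with (d), it shows that $\int e^Hd\nu\ge e^{N(F-o(1))}$ with high probability. Put $\eta=t^2$. By (2), it is enough to prove that, with high probability,

$$\int_{D^c}e^Hd\sigma\le e^{N(F-\eta^2/8)}. \tag{14}$$

Let $s=\lceil N/L^2\rceil$. Each $\sigma\notin D$ admits a set $S$ of $s$ sites such that $\|\sigma_S\|>\eta$ and $|\sigma_i|\le L$ outside $S$. Here $\sigma_S$ is $\sigma$ with its other coordinates set to zero.

Fix a small $\varepsilon>0$. Partition the possible values of $\sigma_S$ into at most $(5/\varepsilon)^s$ cells of $\|\cdot\|$-diameter at most $\varepsilon$. For one cell, choose a point $\hat v$ in it, and let $B$ be the set of all $\sigma$ whose part $\sigma_S$ lies in the cell. Since $\|\sigma_S\|^2$ has a Beta distribution, the uniform measure of $B$ is at most $e^{-N\eta^2/4}$ for large $L$. Write $w=\sigma_{S^c}$ and

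$$Y=\log\int_B1\{\max_i|w_i|\le L\}\,e^{H(\hat v+w)}d\sigma,$$

discarding the cells for which the integral vanishes. We bound $\mathbb EY$ in three steps.

First, consider a coupling with $|I\setminus S|=j\ge2$. Its standard deviation, multiplied by the supremum of its monomial, is $O(N^{-(j-1)/2})$. The squares of these products sum to $O(N)$. Apply (e) to the couplings rescaled by these suprema. This makes them Gaussian at a cost $O(\sqrt N)$, with a constant depending on $L$.

Second, drop the bound on $w$, and add the repeated-index terms of $H^\circ$ that have degree at least two in $w$. Both operations increase $\mathbb EY$, the latter by Jensen's inequality. The part of degree at least two is now invariant in law under rotations of $w$, and the set $B$ is invariant too.

Third, the part of degree zero has mean zero. The part of degree one is $h\cdot w$, where the $h_i$ are independent and centred, with equal variances and bounded fourth moments. By rotation invariance, $\mathbb E[Y\mid h]$ is a $\sqrt N$-Lipschitz function of $|h|$ alone. Since $|h|$ is within $o(\sqrt N)$ of $(\mathbb E|h|^2)^{1/2}$ in mean, we may make $h$ Gaussian at a cost $o(N)$. We then add the remaining repeated-index terms.

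Replacing $\hat v$ by $\sigma_S$ costs $C\varepsilon N$. We conclude that

$$\mathbb EY\le\mathbb E\log\int_Be^{H^\circ}d\sigma+C\varepsilon N+o(N)\le N(F-\eta^2/4+C\varepsilon)+o(N).$$

The last step uses Jensen's inequality and the fact that $\mathbb E\langle1_B\rangle^\circ$ is the uniform measure of $B$.

By (d), $\mathbb P(Y>\mathbb EY+\varepsilon N)\le Ce^{-c\varepsilon^2N}$ with $c>0$ independent of $L$. There are at most $\binom Ns(5/\varepsilon)^s$ choices of $S$ and of the cell. For large $L$ this number is below $e^{c\varepsilon^2N/2}$. A union bound and the gradient bound in (d) give (14), once $\varepsilon$ is small compared with $\eta^2$. ∎

**Proposition 2.** *Under the hypotheses of Theorem 1, for $0<t\le\frac12$ and $L\ge L(t)$,*

$$\limsup_N\mathbb E\langle|\widetilde O|\rangle\le Ct,\qquad\limsup_N\mathbb E\langle\|\sigma-\tau\sigma\|\rangle\le t^2. \tag{15}$$

*Proof.* Let $\langle\cdot\rangle_D$ be the Gibbs average conditioned on $D$. Jensen's inequality and Lemma 3 give
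$$t\,\mathbb E\langle|\widetilde O|\rangle_D\le N^{-1}\mathbb E\log\langle e^{tN|\widetilde O|}\rangle_D\le Ct^2+o(1).$$
On the cube this is the claim. On the sphere, $\sup|\widetilde O|$ is bounded in $L^2$, so Lemma 4 removes the conditioning. Lemma 4 also gives the second bound. ∎

***The overlap array.*** For $j<k$, the vector $u_j$ does not depend on the couplings of colour $k$. We can therefore integrate by parts in these couplings, in the untilted model. From here on the sum $\mathsf S^n_c$ is taken with $d=1$.

**Lemma 5.** *Fix $L$, $n$ and $j<k$. Let $f$ be a bounded function of $n$ replicas. Let $y$ be a vector-valued function of them, with bounded entries, supported on a nonrandom set $T$ of sites. Assume that $f$ and $y$ do not depend on the disorder. Let $\Theta$ be a bounded function of the couplings $J_I$ with $I\cap T=\emptyset$. If all these bounds are uniform in $N$, then*

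$$\mathbb E\,\Theta\langle f\,(A_ku_j(\sigma^1),y)\rangle=b\,\mathbb E\,\Theta\langle f\,\mathsf S^n_c\,(u_j(\sigma^1),\sigma^c)(\sigma^c,y)\rangle+o(1). \tag{16}$$

*Proof.* Write $u=u_j(\sigma^1)$. The left side equals
$$\frac1{bN}\sum_{i<l}\mathbb E\big[1\{\kappa_{il}=k\}\,J_{il}\,\Phi_{il}(J_{il})\big],\qquad\Phi_{il}=\Theta\langle f\,(y_iu_l+y_lu_i)\rangle.$$
Condition on the colours and on all other couplings. In a nonzero term, $\Phi=\Phi_{il}$ depends on $J=J_{il}$ only through the Gibbs weights. With $V=\sigma_i\sigma_l$,

$$\Phi'=\Theta\langle f\,(y_iu_l+y_lu_i)\,\mathsf S^n_c\,\sigma^c_i\sigma^c_l\rangle,\qquad|\Phi''|\le C_L\langle V^2\rangle.$$

We replace $\mathbb EJ\Phi(J)$ by $\mathbb EJ^2\,\mathbb E\Phi'(J)$. For Gaussian couplings this is exact. On the cube, Taylor's formula bounds the error by $C_L(\mathbb E\min(J^2,|J|^3)+N^{-3/2})$. These errors sum to $o(N)$.

For bounded couplings on the sphere, take independent copies $J',J''$ of $J$. The error is
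$$\tfrac12\,\mathbb E\,(J-J')\big[\Phi(J)-\Phi(J')-(J-J')\Phi'(J'')\big].$$
As functions of the coupling, $\langle V_+^2\rangle$ is nondecreasing and $\langle V_-^2\rangle$ is nonincreasing. So, on the interval spanned by $J,J',J''$, the quantity $\langle V^2\rangle$ is at most the sum of its values at these three points. The error is thus at most $C_LN^{-3/2}\mathbb E\langle\sigma_i^2\sigma_l^2\rangle$. These errors sum to $O(\sqrt N)$.

Since $\mathbb EJ^2=(k+1)b^2/N$, what remains for each $c$ is

$$\frac b{N^2}\sum_{i\ne l}(k+1)1\{\kappa_{il}=k\}\,(y_i\sigma^c_i)(u_l\sigma^c_l).$$

The matrix of this bilinear form differs from the all-ones matrix by $O(\sqrt N)$ in mean operator norm. Both vectors have Euclidean norm $O(\sqrt N)$. This proves (16). ∎

*Proof of Theorem 1.* Fix $j$, take $k=j+1$, and let $a\in\{1,2\}$ with $a\le n$. Apply (16) with $\Theta=1$ and $y=\tau\sigma^a$. Use (15) on both sides, then let $N\to\infty$ and afterwards $t\to0$. For every bounded $f$ we obtain

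$$\mathbb E\big\langle f\,\big[\mathsf S^n_c\,K_j(R_{1c})R_{ca}-K_{j+1}(R_{1a})\big]\big\rangle\to0. \tag{17}$$

Take $a=1$ and put $\psi_j(r)=rK_j(r)$, which is even. Lemma 1 with $d=n=1$ shows that $K_{j+1}(1)=\psi_j(1)-\int\psi_j\,d\rho_*$. Hence every subsequential limit of the overlap array satisfies

$$n\,\mathbb E f\psi(|R_{1,n+1}|)=\mathbb Ef\int\psi\,d\rho_*+\sum_{\ell=2}^n\mathbb Ef\psi(|R_{1\ell}|) \tag{18}$$

for $\psi=\psi_j$ and every continuous function $f$ of the overlaps of $n$ replicas. The identity also holds for constant $\psi$, and it passes to linear combinations and uniform limits.

Let $q_-=\min\operatorname{supp}\rho_*$. The function $\chi$ is constant on $[0,q_-]$ and strictly decreasing on $[q_-,1]$. Polynomials in $\chi$ are therefore $L^1$-dense among the functions that are constant on $[0,q_-]$. By (5), the closed span of the $K_j$ contains every continuous function on $[0,1]$ that vanishes at zero and is linear on $[0,q_-]$.

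If $q_-=0$, it follows that (18) holds for every continuous $\psi$. If $q_->0$, it holds for every continuous $\psi$ that is proportional to $r^2$ on $[0,q_-]$. Taking $n=1$ and $\psi=\min(r^2,q_-^2)$ shows that $|R_{12}|\ge q_-$ almost surely. So (18) again holds for every continuous $\psi$.

Thus the limiting array $(|R_{\ell\ell'}|)$ obeys (3) with $\rho=\rho_*$. The array $(R^2_{\ell\ell'})$ obeys the corresponding identities and is positive semidefinite, so it is ultrametric by (a). Hence $(|R_{\ell\ell'}|)$ is the cascade array of $\rho_*$. The limit does not depend on the subsequence.

Finally, take $n=a=2$, $j=0$ and $f=R_{12}$ in (17). In the limit,
$$\mathbb E\,R_{12}R_{13}R_{23}=\int\big(q^2-\tfrac12qK_1(q)\big)\,d\rho_*.$$
By Lemma 1, the right side is $\mathbb E\,q_{12}q_{13}q_{23}$, which equals $\mathbb E|R_{12}R_{13}R_{23}|$. So the product is nonnegative almost surely. ∎

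***A single sample.*** We prove Theorem 2. Fix $\delta\in(0,1)$ and let $T$ be the set of sites $i>(1-\delta)N$. Let $\Theta_N\in[1,2]$ be any function of the couplings among the remaining sites.

The joint law of the couplings, the colours and the replicas is invariant under permutations of the sites. If a random vector $X$ has exchangeable entries, its averages over $T$ and over all sites differ by at most $(\mathbb E\|X\|^2/|T|)^{1/2}$ in $L^2$. We use this for $X_i=\tau(\sigma^1_i)(A_ku_j(\sigma^1))_i$ and for $X_i=\tau(\sigma^1_i)\sigma^c_i$. In both cases $\mathbb E\langle\|X\|^2\rangle\le C_L$.

Now apply (16) with $y=(N/|T|)\,1_T\,\tau\sigma^1$. By the preceding remark, $y$ may be replaced by $\tau\sigma^1$ on both sides at a cost $o(1)$. So (17), with $a=1$, remains true when the disorder is weighted by $\Theta_N/\mathbb E\Theta_N$. The proof of Theorem 1 then gives the same limiting array under the weighted law.

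The sequence $\Theta_N$ was arbitrary, so we may take it to be an affine function of $\langle f\rangle_{N'}$. Therefore

$$\max_{N'\le(1-\delta)N}\big|\mathrm{Cov}(\langle f\rangle_{N'},\langle f\rangle_N)\big|\to0.$$

The pairs $N'\le N\le M$ not covered by this bound form a fraction $O(\delta)+o(1)$ of all pairs. Hence the variance of $M^{-1}\sum_{N\le M}\langle f\rangle_N$ tends to zero. Its mean converges by Theorem 1. ∎

***Conclusions.*** In every phase of the spherical 2+p model in zero field, the optimal order parameter is the distribution of the absolute overlap of the model itself, and it determines the joint law of all absolute overlaps. A continuous part of $q(x)$ is a continuum of observed overlaps, and a jump is a gap between them. The distinction between the 1RSB, 1-FRSB and FRSB phases is therefore a property of the unperturbed Gibbs measure. The same description holds for the non-Gaussian and diluted couplings allowed by (S) and (I). No nonrandom constraint of subextensive entropy can alter it.

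The method needs a pair interaction, and we have not treated an external field or a fixed finite connectivity. It also does not decide whether replicas at two different temperatures of the FRSB phase share a common tree.
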